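# Computing proximal points at random prox-centers

Claude

*Autonomous unpublished manuscript*

**Abstract** Experiments of Hare and Sagastizábal suggest that the number of black box calls needed to compute a proximal point depends more on the dimension of the $\mathcal V$-space at that point than on the number $N$ of variables. We ask whether this holds, for a fixed function, at most prox-centers, and show that it does not. For every $\alpha\in(0,1)$ and every countable family of randomized methods, there is a convex function with $\alpha$-Hölder gradient on which, for all but an arbitrarily small fraction of the centers in a ball, the error after $n$ calls is eventually at least $\exp(-1000\,n/((1-\alpha)N))$. All $\mathcal V$-spaces of this function are trivial, yet for fixed $\alpha$ the exponent has the same order as the worst case of nonsmooth convex optimization.

Neither the exceptional fraction nor the restriction $\alpha<1$ can be removed. We give a single conceptual method that, for every semi-convex function with a known convexification parameter below the prox-parameter, converges superlinearly on a set of centers having positive measure in every nonempty open set. This set has full measure when the gradient is locally Lipschitz.

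**Keywords** Proximal point, oracle complexity, $\mathcal{VU}$-decomposition, semi-convex function, superlinear convergence

**AMS Subject Classification** Primary: 90C60, 49J52; Secondary: 90C25, 90C26, 65K10.

## 1 Introduction and motivation

Bundle methods and inexact proximal methods spend their black box calls approximating proximal points. Hare and Sagastizábal [10] isolated this task and solved it for prox-bounded lower-$\mathcal C^2$ functions and large prox-parameters. On random maxima of quadratics, they observed that the effort followed the number of pieces active at the proximal point more closely than the number of variables. They proposed the dimension of the $\mathcal V$-space, that is, of the subdifferential at the proximal point, as an explanation, and left the matter open [10, Sec. 6.5].

A worst-case example would not settle this matter. A proximal problem has two inputs, a function and a prox-center, and a function may be hard only at exceptional centers. There is good reason to expect this. For an arbitrary convex function, at almost every center, the proximal mapping is differentiable and the optimality condition is nondegenerate [6]. We therefore ask:

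> *Fix the function and draw the prox-center at random. Is the proximal point then cheaper than in the worst case, at least when its $\mathcal V$-space is small?*

We answer the question for the asymptotic rate of convergence, counting every call. The center of gravity method needs $O(N)$ calls per digit at every center. Theorem 1 shows that order $N$ calls per digit can be necessary at 99% of the centers in a ball, for a convex function whose gradient is Hölder continuous with exponent $0.99$. Theorem 2 shows that neither number can be raised to its limit: every semi-convex function has, in every ball, a set of centers of positive measure at which the number of calls per digit tends to zero, and a Lipschitz gradient makes almost every center of this kind.

After a discussion of related work, Section 2 fixes the setting and Section 3 states the two theorems. Section 4 builds the hard function. Section 5 describes and analyzes the superlinear method.

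### 1.1 Relation with past research on black box complexity

The worst-case complexity $\Theta(N\log(1/\epsilon))$ of convex minimization is classical [15]. Braun, Guzmán and Pokutta [1] proved distributional lower bounds for arbitrary local oracles, and Guzmán and Nemirovski [9] obtained lower bounds for functions with Hölder gradient. These results concern one minimization problem per function. They do not say how fast a method can eventually converge once a random linear term is added, which is the effect of moving the prox-center. In Theorem 1 one function is hard, at all sufficiently small scales, for a set of such terms of positive measure. We know of no earlier lower bound of this kind.

Positive results have relied on structure. The $\mathcal{VU}$-algorithm [14] is superlinear in its serious steps under smoothness assumptions along a primal track. Davis and Jiang [5] obtain local nearly linear convergence for semialgebraic functions and almost every linear term. Bundle methods converge linearly on convex piecewise smooth functions with quadratic growth, at a rate governed by the number of pieces [13], [18]. Superlinear rates are known for sharp semismooth problems with known optimal value [3], and with higher-order oracles [8]. By Theorem 1, a generic linear term cannot replace such structure. Theorem 2 shows what survives with no assumption beyond semi-convexity.

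Several of our tools are borrowed. Hiding signs in nested regions behind a maximum comes from [15]. Counting the revealed signs and removing ties by random perturbation follow [1], and local smoothing by infimal convolution follows [9]. Fitting Euler's identity to gradient data was proposed for smooth homogeneous functions by Jacobson and Oksman [11]. Running countably many methods in parallel is Levin's device [12].

## 2 Basic definitions and past results

### 2.1 The proximal point mapping

Throughout, $f:\mathbb R^N\to\mathbb R$ is *semi-convex*: $f+\frac\eta2|\cdot|^2$ is convex for a given $\eta\ge0$. As in [10], the prox-parameter is split as $R=\eta+\mu$, with $\mu>0$. For a prox-center $x^0$, the function
$$F:=f+\tfrac R2|\cdot-x^0|^2$$
is $\mu$-strongly convex. Its minimizer is the proximal point $p=P(x^0):=p_Rf(x^0)$, and $F_*:=F(p)$. We put
$$D:=\partial F(p),\qquad \mathcal V:=\operatorname{span}D,\qquad \mathcal U:=\mathcal V^\perp,\qquad v(x^0):=\dim\mathcal V=\dim\partial f(p).$$
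Let $G$ be the conjugate of $F(p+\cdot)-F_*$. Then $G\ge0$ and
$$\nabla G(s)=P(x^0+s/R)-p,\qquad \{G=0\}=D,\qquad P^{-1}(p)=x^0+D/R. \tag{1}$$
We call the convex set $P^{-1}(p)$ the *fiber* of $x^0$.

The mapping $P$ is Lipschitz and is the gradient of a convex function. Hence almost every center is *regular*, meaning that $\nabla P$ exists there and is symmetric positive semidefinite. At a regular center let $\nu(x^0):=\dim\ker\nabla P(x^0)$. Since $P$ is constant on the fiber,
$$\mathcal V\subset\ker\nabla P(x^0),\qquad\text{so}\qquad v(x^0)\le\nu(x^0). \tag{2}$$
A regular center is *balanced* if $v(x^0)=\nu(x^0)$.

### 2.2 Black box methods

The black box returns $f(x)$ and one subgradient at $x$. A *method* generates query points $x^1,x^2,\dots$, each a Borel function of $x^0,R,\eta$, the previous answers and possibly a random seed. A method that produces separate estimates can query them too, which at most doubles the number of calls.

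Let $\hat x^n$ be a point with the least value of $F$ among the first $n$ queries, and let $g^i\in\partial F(x^i)$ be obtained from the answers. The quantity
$$\operatorname{gap}_n:=F(\hat x^n)-\min_x\max_{i\le n}\Big\{F(x^i)+\langle g^i,x-x^i\rangle+\tfrac\mu2|x-x^i|^2\Big\}$$
is computable; the minimization is the quadratic program of [10, eq. (2)]. Each function in braces lies below $F$, so
$$\tfrac\mu2|\hat x^n-p|^2\le \operatorname{gap}_n. \tag{3}$$
As a benchmark, the center of gravity method [15] gives $F(\hat x^n)-F_*=O((1-1/e)^{n/N})$. Therefore, at every center,
$$|\hat x^n-p|=O\big(e^{-n/(5N)}\big). \tag{4}$$

### 2.3 Some facts from Convex Analysis

Besides the area and coarea formulas for Lipschitz maps [7, Ch. 3], we use the following results.

- **(C1)** Finite convex functions with finite pointwise limits on a dense subset of an open convex set converge locally uniformly on that set [16, Thm. 10.8].
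- **(C2)** Let $\Gamma$ be proper, lsc and convex, with a domain of nonempty interior. Convex functions epi-converge to $\Gamma$ if and only if they converge to it pointwise on a dense set, and then the convergence is locally uniform in the interior of the domain. Conjugation preserves epi-convergence of proper lsc convex functions [17, Thms. 7.17 and 11.34].
- **(C3)** If finite convex functions $\Psi_j$ converge pointwise to a finite $\Psi$, $z_j\to z$ and $\gamma_j\in\partial\Psi_j(z_j)$, then $(\gamma_j)$ is bounded and its cluster points lie in $\partial\Psi(z)$ [16, Thm. 24.5].
- **(C4)** The subdifferential of a finite convex function is the closed convex hull of the limits of nearby gradients [16, Thm. 25.6].

## 3 Main idea and results

Let $\mathbb B$ denote the closed unit ball.

**Theorem 1 (Most centers can be hard)** *Let $N\ge1$, $R>0$ and $\alpha,\delta\in(0,1)$, and fix a countable family of methods. There are a convex Lipschitz function $f$ on $\mathbb R^N$ with $\alpha$-Hölder gradient and a set $X\subset\mathbb B$ with $\operatorname{vol}X\ge(1-\delta)\operatorname{vol}\mathbb B$ such that, for every $x^0\in X$ and every method in the family, almost surely*
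$$|x^n-p_Rf(x^0)|\ \ge\ \exp\Big(-\frac{1000\,n}{(1-\alpha)N}\Big)\qquad\text{for all sufficiently large }n. \tag{5}$$

Some restriction on the family is unavoidable, because a method could have $f$ built into it. In the proof, $f$ is drawn from a distribution that does not depend on the methods, and almost every draw works. For fixed $\alpha$, the bounds (4) and (5) match up to a constant factor in the exponent.

**Theorem 2 (Easy centers are everywhere)** *For each $N$ there is a deterministic method with the following property. Let $f+\frac\eta2|\cdot|^2$ be finite and convex, let $R>\eta$, and let the black box be arbitrary. Then*
$$|\hat x^n-p_Rf(x^0)|^{1/n}\to0$$
*at almost every balanced center $x^0$. The balanced centers have positive measure in every nonempty open set. They have full measure if $f$ has a locally Lipschitz gradient.*

The idea behind Theorem 1 is as follows. If the derivative of a convex function $\psi$ of one variable increases only on a Cantor set, then a set of centers of positive measure is mapped into that Cantor set. When the Cantor set is random, approaching it costs a fixed number of calls per digit. A sum $\sum_i\psi_i(w_i)$ does not multiply this cost, because one gradient advances all coordinates at once. We use instead
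$$\max_{i\le m}\{u_i+\psi_i(w_i)\},\qquad m\approx N/2.$$
The variables $u_i$ make all terms active for an open set of slopes, while a call usually sees only one term.

This function has a large $\mathcal V$-space. We therefore stop its construction at a finite depth, round each vertex into a steep quadratic, and start again inside these quadratics. The main difficulty is to keep almost all slopes in play while the scale shrinks only by a constant factor, independent of $N$, for every $N$ calls.

## 4 Building the hard function

In Subsections 4.1 and 4.2, positive constants $c$, constants in $O(\cdot)$ and the meaning of "$L$ large" depend only on $N$.

### 4.1 A polyhedral function with hidden vertices

Fix an integer $L\ge1$ and set
$$m:=\lfloor (N+1)/2\rfloor\ge N/2,\qquad \tau:=2^{-6},\qquad r_j:=2^{-17j}.$$
Note that $r_{j+1}=\tau^2r_j/32$.

Take $m$ complete ternary trees of depth $L$. Each node carries a pair $(l^-,l^+)$ of affine functions of $t\in\mathbb R^{N+1}$, and the root of tree $i$ carries $(t_{2i-1},t_{2i})$. For a given node write $\bar l:=(l^++l^-)/2$ and $z:=(l^+-l^-)/2$. A node of depth $j<L$ has a sign $\xi\in\{-1,1\}$ and *creates* the two functions
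$$h^\pm:=\bar l\pm\big((1-\tau)z-\xi r_j\big)+2r_j .$$
Its *left*, *central* and *right* children carry $(l^-,h^-)$, $(h^-,h^+)$ and $(h^+,l^+)$.

Every function of tree $i$ has the form $u_i+aw_i+\text{const}$, where $u_i=(t_{2i}+t_{2i-1})/2$, $w_i=(t_{2i}-t_{2i-1})/2$ and $a\in[-1,1]$. The two slopes $a$ of a node bound an interval, which its children divide in the proportions $\tau/2,\ 1-\tau,\ \tau/2$. The *zone* of a node of depth $j$ is the interval of values of $w_i$ on which $|z|\le4r_j/\tau$.

**Lemma 3** *Consider a node of depth $j<L$.*

*(i) The zones of its children are disjoint, are ordered from left to right, and lie in its own zone.*

*(ii) Every function created at the node or below it is at most $\max\{l^-,l^+\}+4r_j$ everywhere, and at most $\max\{l^-,l^+\}-r_L$ outside the zone of the node.*

*Proof.* In the coordinate $z$, the zones of the children have midpoints
$$-(2+\xi)r_j/\tau,\qquad \xi r_j/(1-\tau),\qquad (2-\xi)r_j/\tau,$$
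and half-widths at most $8r_{j+1}/\tau^2=r_j/4$. This gives (i). Item (ii) follows by induction from the leaves upward, using (i) and
$$\max\{h^-,h^+\}\le\max\{l^-,l^+\}+3r_j-\tau|z|. \qquad\square$$

Choose all signs independently and uniformly. Once the trees are built, lower each created function by its own independent *noise*, an exponential random variable of mean $2^{-18L}$ conditioned to be less than $r_L$. The *pieces* are these lowered functions together with $t_1,\dots,t_{N+1}$. There are at most $(N+1)3^L$ pieces, and we let $\chi$ be their maximum. Their gradients lie in the unit simplex $\Delta\subset\mathbb R^{N+1}$, and Lemma 3 gives
$$\max_kt_k\le\chi(t)\le\max_kt_k+4. \tag{6}$$

Let $\omega=(\omega_1,\dots,\omega_m)$ consist of one leaf of each tree. It selects $N+1$ pieces: two for each leaf, and also $t_{N+1}$ if $N$ is even. The convex hull of their gradients is the *cell* $\Delta_\omega$. The points where these pieces are all equal form a line parallel to $(1,\dots,1)$, and we call them the *vertices* of $\omega$. We call $\omega$, its cell and its vertices *typical* if at most $mL/32$ of the $mL$ steps from the roots to the leaves $\omega_i$ are noncentral.

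**Lemma 4**

*(i) At a vertex $t$ of $\omega$ we have $\Delta_\omega\subset\partial\chi(t)$ and $\max_kt_k-\min_kt_k\le516$.*

*(ii) The cells are simplices that tile $\Delta$, each with inradius at least $c\,2^{-7L}$.*

*(iii) There are at most $e^{mL/6}$ typical cells, and they cover a fraction at least $1-e^{-L/2048}$ of $\Delta$.*

*Proof.* Order the pieces of one tree by slope. Consecutive pairs are the pairs of the leaves. Since the noise is less than $r_L$, each pair crosses within the zone of its leaf. By Lemma 3(i) the crossings occur in increasing order, so every crossing lies on the upper envelope of the tree. Hence all selected pieces are active at a vertex. At a vertex we also have $|w_i|\le4/\tau=256$ and $\chi(t)-4\le\max\{t_{2i-1},t_{2i}\}\le\chi(t)$. This proves (i).

A positive vector $\lambda\in\Delta$ lies in $\Delta_\omega$ exactly when each ratio $(\lambda_{2i}-\lambda_{2i-1})/(\lambda_{2i}+\lambda_{2i-1})$ lies in the slope interval of $\omega_i$. So the cells tile $\Delta$. Each cell is the image of $\Delta$ under a block diagonal stochastic matrix. The determinant of its $i$th $2\times2$ block is the relative length of the slope interval of $\omega_i$, which is at least $(\tau/2)^L=2^{-7L}$. The inverse matrix thus has norm $O(2^{7L})$, and (ii) follows.

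The same determinants show that, for a uniform point of $\Delta$, the $mL$ steps are independent and each is noncentral with probability $1/64$. By Hoeffding's inequality the cells that are not typical cover a fraction at most $e^{-2mL/64^2}$. Finally, giving each noncentral step the weight $1/64$ bounds the number of typical tuples by $64^{mL/32}(1+2/64)^{mL}\le e^{mL/6}$. $\square$

The *window* at $t$ is the closed $\ell_\infty$-ball of radius $\varrho:=2^{-23L}$ about $t$. A *window strategy* chooses points adaptively and receives, for each of them, the restriction of $\chi$ to its window.

**Proposition 5** *For $L$ large and any window strategy making at most $mL/16$ queries, the probability that one of its windows contains a typical vertex is at most $e^{-L/7}$.*

*Proof.* We work with unconditioned exponential noise. The event $\mathcal E$ that every noise is less than $r_L$ has probability at least $1-(N+1)3^Le^{-2^L}\ge1/2$. It suffices to bound the probability that $\mathcal E$ holds and the strategy succeeds, and to double the bound.

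**[Part I: a window shows one new piece]** Name each piece by its position in the trees, and fix an order on the names. The *piece oracle* returns the highest piece at the query point, with its name, breaking ties by this order. A piece is *seen* if it is one of the $t_k$ or has been returned. Run the strategy with this oracle, giving it each time the maximum of the seen pieces, including the one just returned.

Say that a *near tie* occurs at a query if a piece unseen before that query is within $2\varrho$ of another piece there. Pieces are $1$-Lipschitz in $\ell_\infty$. So, until a near tie occurs, the strategy receives the true restrictions of $\chi$. Moreover, if a window contains a vertex of $\omega$ and there is no near tie, all pieces selected by $\omega$ have already been seen.

Condition on the signs and on the past answers. These answers impose only a separate lower bound on the noise of each unseen piece. By lack of memory, those noises remain independent, with densities at most $2^{18L}$. The probability of a near tie at a given query is therefore at most
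$$(N+1)^29^L\cdot4\varrho\cdot2^{18L}\le4(N+1)^23^{-L}. \tag{7}$$

**[Part II: a query reveals few signs]** Fix a typical $\omega$. Call the sign of a node *secret* if the path to some $\omega_i$ passes through that node and then through its central child. The number $\sigma$ of secrets satisfies $31mL/32\le\sigma\le mL$. Condition on all other signs, and on noise values in $\mathcal E$.

We simulate the piece oracle, revealing the secrets of each tree from the top down and only when needed. A piece *depends* on the signs of its creating node and of that node's ancestors. A *candidate* is a named piece that occurs for some values of the unrevealed secrets.

*Claim: at any point, a highest candidate depends on no unrevealed secret except possibly the first one of its tree.*

Consider the node of that first secret, of depth $j$. Its functions $\bar l$ and $z$ are known. A candidate depending on a later secret is created at or below the central child, for some value $\xi$ of the first secret.

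If the point is outside the zone of this child, Lemma 3(ii) shows that the candidate is at most $\max\{h^-,h^+\}-r_L$. It is then strictly below one of the two candidates created at the node with sign $\xi$.

If the point is inside that zone, then $|(1-\tau)z-\xi r_j|\le r_j/4$, and the candidate is at most
$$\bar l+\tfrac94r_j+4r_{j+1}\le\bar l+\tfrac52r_j .$$
But one of the candidates created at the node with sign $-\xi$ is at least
$$\bar l+|(1-\tau)z+\xi r_j|+2r_j-r_L\ge\bar l+\tfrac{11}4r_j .$$
This proves the claim.

To answer a query, take a highest candidate whose name comes first. If it depends on no unrevealed secret, return it. Otherwise reveal the one secret concerned. If its value is the one the candidate requires, call this a *match* and return the candidate; if not, repeat the procedure. Every true piece is a candidate, so the simulation returns the correct answer.

Given the past, each revelation is a match with probability $1/2$. Each query produces at most one match. Each leaf $\omega_i$ has a piece created at its parent, and that piece depends on all secrets of tree $i$. Thus, if all pieces selected by $\omega$ are seen, all $\sigma$ secrets have been revealed with at most $mL/16$ matches. By Hoeffding's inequality this has probability at most
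$$\exp\big(-2(\sigma/2-mL/16)^2/\sigma\big)\le \exp\big(-2(27/64)^2mL\big)\le e^{-mL/3}.$$

Sum over the typical tuples using Lemma 4(iii), and add (7) for each query. The required probability is at most $2\big(e^{-mL/6}+(N+1)^2mL\,3^{-L}\big)$, which is less than $e^{-L/7}$ for $L$ large. $\square$

### 4.2 From one quadratic to many

Let $Q:=[-1,1]^N$ and $q:=\frac12|\cdot|^2$. We now use $\chi$ to move almost all slopes of $q$ on $Q$ into small hidden cubes, on which the new function is again quadratic.

**Proposition 6** *Let $\beta\ge41$, let $L$ be large and put $\varepsilon:=2^{-L}$. To each realization of $\chi$ one can associate a convex function $b$ on $\mathbb R^N$ and finitely many cubes with disjoint interiors, such that the following hold.*

*(i) We have $b=q$ outside $(1-\varepsilon)Q$ and $|\nabla b-\nabla q|=O(1)$, and $\nabla b$ is Lipschitz with constant $2\varepsilon^{-31}$.*

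*(ii) Each cube is a translate of $\varepsilon^\beta Q$ contained in $(1-\varepsilon)Q$, and $b-\varepsilon^{-31}q$ is affine on it.*

*(iii) The images of the cubes under $\nabla b$ have disjoint interiors, lie in $Q$, and cover a fraction at least $1-2e^{-L/2048}$ of $Q$.*

*(iv) There is a map $x\mapsto t(x)$ on $Q$, independent of $\chi$, such that $b$ near $x$ is determined by the restriction of $\chi$ to the window at $t(x)$. If $x$ lies in one of the cubes, this window contains a typical vertex.*

*Proof.* **[Part I: inserting copies of $\chi$]** Fix a lattice $\mathcal L$ whose Delaunay cells are simplices, for instance $A_N^*$ [4]. Put
$$\varphi_0(x):=\max_{a\in\varepsilon^2\mathcal L}\{\langle a,x\rangle-q(a)\}=q(x)-\tfrac12\operatorname{dist}^2(x,\varepsilon^2\mathcal L).$$
Let $S$ be a Delaunay simplex of $\varepsilon^2\mathcal L$, with circumcenter $x_S$. Let $l_1,\dots,l_{N+1}$ be the affine functions given by its vertices, and $\bar l$ their mean. By periodicity and scaling, the balls $B(x_S,c\varepsilon^2)$ are disjoint, $\varphi_0=\max_kl_k$ on $B(x_S,c\varepsilon^2)$, and
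$$d_S(x):=\max_kl_k(x)-\bar l(x)\ge c\varepsilon^2|x-x_S|\qquad\text{for all }x.$$
Define
$$t_S(x):=\varepsilon^{-7}\big((1-\varepsilon)l_k(x)+\varepsilon\bar l(x)+\varepsilon^6\big)_{k\le N+1},\qquad \varphi_S:=\varepsilon^7\chi\circ t_S .$$
By (6),
$$\varepsilon^6-\varepsilon d_S\ \le\ \varphi_S-\max_kl_k\ \le\ \varepsilon^6-\varepsilon d_S+4\varepsilon^7. \tag{8}$$
Hence $\varphi_S<\varphi_0$ outside the ball $B_S:=B(x_S,2\varepsilon^3/c)$. The function $\varphi:=\max\{\varphi_0,\sup_S\varphi_S\}$ is convex, and $\varphi=q+O(\varepsilon^4)$.

For each $\omega$, exactly one point $y_{S,\omega}$ is mapped by $t_S$ to a vertex of $\omega$. By Lemma 4(i), $d_S(y_{S,\omega})=O(\varepsilon^7)$. So $y_{S,\omega}\in B_S$, and (8) gives $\varphi=\varphi_S$ near that point.

Let $S'$ be $S$ shrunk by the factor $1-\varepsilon$ about its barycenter. Let $S_\omega$ be the image of $\Delta_\omega$ under the barycentric coordinate map from $\Delta$ onto $S'$. Lemma 4 gives
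$$S_\omega\subset\partial\varphi(y_{S,\omega}), \tag{9}$$
and shows that the simplices $S_\omega$ tile $S'$ and have inradius at least $c\varepsilon^9$.

**[Part II: smoothing and gluing]** Consider the Moreau envelope
$$\psi(x):=\min_y\{\varphi(y)+\varepsilon^{-31}q(x-y)\}.$$
Its gradient is Lipschitz with constant $\varepsilon^{-31}$. On $2Q$ the subgradients of $\varphi$ are $O(1)$. So for $x\in2Q$ the minimizer is within $O(\varepsilon^{31})$ of $x$, $\nabla\psi(x)=O(1)$, and $\psi(x)=q(x)+O(\varepsilon^4)$. Everywhere, $\psi\le q+O(\varepsilon^4)$. By (9),
$$\psi(x)=\varphi(y_{S,\omega})+\varepsilon^{-31}q(x-y_{S,\omega})\qquad\text{on }\ y_{S,\omega}+\varepsilon^{31}S_\omega . \tag{10}$$

Take a smooth $\zeta:\mathbb R^N\to[0,1]$ that equals $1$ on $(1-2\varepsilon)Q$, vanishes outside $(1-\varepsilon)Q$, and has first and second derivatives $O(\varepsilon^{-2})$. Then $q-\varepsilon^3\zeta$ is convex. Let $H(s):=|s|$ for $|s|\ge\varepsilon^4$ and $H(s):=(\varepsilon^{-4}s^2+\varepsilon^4)/2$ otherwise. The smoothed maximum $\mathcal M(a,a'):=(a+a'+H(a-a'))/2$ is convex and nondecreasing in each argument. Therefore
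$$b:=\mathcal M\big(q-\varepsilon^3\zeta,\ \psi-\varepsilon^3/2\big)$$
is convex. It equals $q$ where $\zeta=0$ and $\psi-\varepsilon^3/2$ where $\zeta=1$. Its gradient is $O(1)$ on $Q$ and has Lipschitz constant $\varepsilon^{-31}+O(\varepsilon^{-4})$. This proves (i).

**[Part III: the cubes]** Tile $\mathbb R^N$ by translates of $\varepsilon^{\beta-31}Q$. Keep each tile $W$ that lies in some $S_\omega$ with $\omega$ typical and $S\subset(1-3\varepsilon)Q$. The cubes of the proposition are the corresponding sets $y_{S,\omega}+\varepsilon^{31}W$. Such a cube is within $O(\varepsilon^2)$ of $S$, so it lies in the interior of $(1-2\varepsilon)Q$. Now (10) gives (ii) and shows that $\nabla b$ maps the cube affinely onto $W$. In particular, the interiors of the cubes are disjoint.

The tiles have diameter $O(\varepsilon^{10})$, while $S_\omega$ has inradius at least $c\varepsilon^9$. Hence the tiles inside $S_\omega$ miss only a fraction $O(\varepsilon)$ of it. Passing from $S$ to $S'$, and discarding the simplices near the boundary of $Q$, each lose another fraction $O(\varepsilon)$. With Lemma 4(iii), this proves (iii).

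Finally, near $x\in Q$ the function $b$ is determined by $\varphi$ on a ball about $x$ of deterministic radius $O(\varepsilon^{31})$, which contains the minimizer defining $\psi(x)$. This ball meets at most one $B_S$. If it meets none, then $\varphi=\varphi_0$ on it, and we put $t(x):=0$. Otherwise put $t(x):=t_S(x)$. The map $t_S$ has Lipschitz constant $O(\varepsilon^{-7})$, so it sends the ball into the window at $t(x)$, whose radius is $\varepsilon^{23}$. If $x$ lies in one of the cubes, the ball contains the corresponding $y_{S,\omega}$. This proves (iv). $\square$

### 4.3 Passing to the limit

*Proof of Theorem 1.* Put $\beta:=41/(1-\alpha)$. Take $L_0$ large and $\rho>0$ small, as specified below. For $L\ge L_0$, let $b_L$ be given by Proposition 6, using independent functions $\chi_L$. Set
$$s_L:=\sum_{j=L_0}^{L-1}j,\qquad \rho_L:=\rho\,2^{-\beta s_L},\qquad \Lambda_L:=(R/\rho)\,2^{31s_L}.$$

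**[Part I: the function]** We construct convex functions $f_L$ and nested compact sets $K_L$. Each $K_L$ is a finite union of cubes $y+\rho_LQ$ with disjoint interiors, on each of which $f_L-\Lambda_Lq$ is affine.

Start with $K_{L_0}:=\rho Q$ and a Huber function $f_{L_0}$ equal to $\Lambda_{L_0}q$ on $K_{L_0}$. Its gradient is bounded and Lipschitz. Then put
$$f_{L+1}(x):=f_L(x)+\sum_y\Lambda_L\rho_L^2\,(b_L-q)\Big(\frac{x-y}{\rho_L}\Big),$$
where $y$ runs over the centers of the cubes of $K_L$. Let $K_{L+1}$ be the union of the rescaled cubes of Proposition 6. The function $f_{L+1}$ is convex inside each cube of $K_L$ and equals $f_L$ near every other point, so it is convex.

The gradient of $f_{L+1}-f_L$ is $O(\Lambda_L\rho_L)$ and has Lipschitz constant $O(\Lambda_{L+1})$. Its $\alpha$-Hölder seminorm is therefore
$$O\big(\Lambda_{L+1}\rho_L^{1-\alpha}\big)=O\big(2^{31L-10s_L}\big).$$
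The bounds on the gradients and on the seminorms are summable. Hence $f_L$ converges uniformly, with its gradient, to a convex Lipschitz function $f$ with $\alpha$-Hölder gradient. With $K:=\bigcap_LK_L$, Proposition 6(i) and (ii) give
$$f=f_L\quad\text{and}\quad\operatorname{dist}(\cdot,K)\ge2^{-L}\rho_L\qquad\text{outside }K_L. \tag{11}$$

**[Part II: most centers are mapped into $K$]** By Proposition 6(iii), the compact sets $\nabla f_L(K_L)$ decrease from $RQ$. Their intersection $\Sigma$ covers a fraction at least $\prod_{L\ge L_0}(1-2e^{-L/2048})$ of $RQ$. By compactness, each $s\in\Sigma$ equals $\nabla f(y)$ for some $y\in K$, and then $P(y+s/R)=y$. Note that $|y|\le\rho\sqrt N$.

Since $f$ is convex, $I-P$ is nonexpansive and does not increase volume. By the previous paragraph, it maps $\mathbb B\cap P^{-1}(K)$ onto a superset of $(\Sigma/R)\cap(1-\rho\sqrt N)\mathbb B$. So for $L_0$ large and $\rho$ small, every realization satisfies
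$$\operatorname{vol}\big(\mathbb B\cap P^{-1}(K)\big)\ge(1-\delta)\operatorname{vol}\mathbb B .$$

**[Part III: no method approaches $K$ quickly]** Fix a method, its seed and a center $x^0$. Let $T_L\le\infty$ be the index of the first query in $K_L$. By (11), $T_L$ and the queries up to that index are determined by $\chi_{L_0},\dots,\chi_{L-1}$. Condition on these functions, and suppose that $T_L<\infty$.

Up to and including index $T_{L+1}$, the method makes the same queries on $f$ as on $f_{L+1}$. By Proposition 6(iv), its run on $f_{L+1}$ from index $T_L$ onward can be simulated by a window strategy for $\chi_L$, with at most one window per call. A query in $K_{L+1}$ produces a window containing a typical vertex. Proposition 5 thus yields
$$\Pr\big(T_L<\infty\ \text{ and }\ T_{L+1}<T_L+\lfloor NL/32\rfloor\big)\le e^{-L/7}.$$
By the Borel–Cantelli lemma, almost surely $T_L\ge(1-o(1))NL^2/64$.

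If some $T_L$ is infinite, then $\operatorname{dist}(x^n,K)$ is bounded away from zero. Otherwise, for $T_{L-1}\le n<T_L$, relation (11) gives
$$-\log_2\operatorname{dist}(x^n,K)\le(1+o(1))\,\beta L^2/2\le(1+o(1))\,32\beta n/N .$$
Since $32\cdot41\cdot\ln2<1000$, in both cases $\operatorname{dist}(x^n,K)$ eventually exceeds the right-hand side of (5).

This holds almost surely in $f$, for each method, seed and center. By Fubini's theorem and countability, almost every $f$ has the property for almost every center, for all methods in the family and almost all seeds. Take such an $f$, and obtain $X$ by removing the exceptional null set from $\mathbb B\cap P^{-1}(K)$. $\square$

**Remark 7** Apart from measurability, the proof uses only that the answer at $x$ is determined by $f$ on an arbitrarily small neighbourhood of $x$. Theorem 1 therefore remains true if the black box also returns all higher derivatives that exist at $x$.

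## 5 A superlinear method

We now prove Theorem 2, using the notation of Section 2.

### 5.1 Balanced centers

**Lemma 8** *The balanced centers have positive measure in every nonempty open set $O$. If $\nabla f$ exists and is locally Lipschitz, every regular center is balanced.*

*Proof.* Let $r$ be the largest integer such that the regular centers in $O$ with $\operatorname{rank}\nabla P=r$ have positive measure. We show that each such center $x^0$ is balanced. By (2) it suffices to prove $\dim\mathcal U\le r$, and we may assume $\mathcal U\neq\{0\}$.

By (1), $G>0$ on $\mathcal U\setminus\{0\}$. Take a small closed ball $B$ about $0$ in $\mathcal U$. For all small $a\in\mathcal V$, we have $x^0+(a+B)/R\subset O$, and the minimum of $G(a+\cdot)$ on the boundary sphere of $B$ exceeds $G(a)$. Every small linear perturbation of $G(a+\cdot)$ then has an interior minimizer on $B$. So the gradient of this function, a Lipschitz map from $B$ to $\mathcal U$, has an image with nonempty interior.

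By the area formula, the Jacobian of this map is nonsingular on a subset of $B$ of positive measure. By Fubini's theorem, $\operatorname{rank}\nabla P\ge\dim\mathcal U$ on a subset of $O$ of positive measure. Hence $\dim\mathcal U\le r$.

For the second statement, $P^{-1}=I+\nabla f/R$ is locally Lipschitz, so $\nu=0$ at every regular center. $\square$

Call a balanced center *good* if it lies in the relative interior of its fiber and the regular centers are dense in that fiber. The next lemma is close to results of [2] and [6]. In the balanced case it has a short direct proof.

**Lemma 9** *Almost every balanced center is good.*

*Proof.* Consider the balanced centers with $v=k$. The case $k=0$ is trivial. So is $k=N$, because only countably many fibers have interior.

For $0<k<N$, some principal minor of $\nabla P$ of order $N-k$ is nonzero. Fix its index set, let $Y$ be the set of the centers under consideration at which this minor is nonzero, and let $\tilde P:\mathbb R^N\to\mathbb R^{N-k}$ collect the corresponding coordinates of $P$.

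By the coarea formula, almost every level set of $\tilde P$ has locally finite $\mathcal H^k$-measure and meets the nonregular centers in an $\mathcal H^k$-null set. Such a level set is a union of fibers, of which only countably many have dimension $k$. The regular centers are dense in each of these, and their relative boundaries are $\mathcal H^k$-null. So the centers in $Y$ that are not good meet almost every level set in an $\mathcal H^k$-null set. The coarea Jacobian of $\tilde P$ is positive on $Y$, and hence these centers form a Lebesgue null set. $\square$

### 5.2 An Euler identity

Fix a good center; from now on constants may depend on $f$ and $x^0$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and write $y=y_{\mathcal V}+y_{\mathcal U}$. Put
$$\pi(y):=\big(|y_{\mathcal V}|+|y_{\mathcal U}|^2\big)^{1/2},\qquad S_t:=t^2\Pi+t(I-\Pi),\qquad E:=\tfrac12(I+\Pi),$$
$$F_t(y):=t^{-2}\big(F(p+S_ty)-F_*\big).$$
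Note that $\pi(S_ty)=t\,\pi(y)$. Since $0\in\operatorname{ri}D$, there is $c_0>0$ such that
$$F(p+y)-F_*\ge\max\{c_0|y_{\mathcal V}|,\ \tfrac\mu2|y|^2\}. \tag{12}$$

**Lemma 10** *As $t\downarrow0$, $F_t$ converges locally uniformly to a finite coercive convex function $\Phi$ that is minimized at $0$. As $y\to0$, uniformly in $g\in\partial F(p+y)$,*
$$F(p+y)-F_*=O(\pi(y)^2),\qquad |g_{\mathcal U}|=O(\pi(y)), \tag{13}$$
$$F(p+y)-F_*=\langle g,Ey\rangle+o(\pi(y)^2). \tag{14}$$

*Proof.* For $a\in\mathcal V$ and $u\in\mathcal U$, the conjugate of $F_t$ is $F_t^*(a+u)=t^{-2}G(a+tu)$. If $a\in D$ and $x^0+a/R$ is regular, then by (1) this tends to $\langle\nabla P(x^0+a/R)u,u\rangle/(2R)$. By (C1), $F_t^*$ has a finite limit on all of $\operatorname{ri}D+\mathcal U$. If $a\notin D$, it tends to $+\infty$. By (C2), $F_t^*$ epi-converges to a proper lsc convex function $\Gamma$ with $\Gamma(0)=0$ and domain in $D+\mathcal U$.

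Because the center is balanced, $\Gamma$ is a positive definite quadratic on $\mathcal U$. Since $D$ is bounded, $\Gamma(\lambda s)/\lambda\to\infty$ as $\lambda\to\infty$ for every $s\neq0$. Therefore $\Phi:=\Gamma^*$ is finite [16, Cor. 13.3.1], and $F_t\to\Phi$ locally uniformly by (C2). By (12), $\Phi$ is coercive and is minimized at $0$.

The existence of the limit implies $\Phi(S_\lambda z)=\lambda^2\Phi(z)$ for $\lambda>0$. For $\gamma\in\partial\Phi(z)$, the function $\lambda\mapsto\lambda^2\Phi(z)-\langle\gamma,S_\lambda z\rangle$ is therefore minimal at $\lambda=1$. Differentiation gives Euler's identity
$$\Phi(z)=\langle\gamma,Ez\rangle .$$

Now write $y=S_tz$ with $t=\pi(y)$, so that $z$ lies in the compact set $\{\pi=1\}$. Then $\gamma:=t^{-2}S_tg=g_{\mathcal V}+g_{\mathcal U}/t$ belongs to $\partial F_t(z)$. By (C3), both $F_t(z)$ and $\gamma$ stay bounded, and $F_t(z)-\langle\gamma,Ez\rangle\to0$. These statements are (13) and (14). $\square$

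If $\mathcal V$ were known, (14) would be an approximate linear equation for $p$ and $F_*$. The algorithm estimates $\mathcal V$ and treats the leading error of this estimate as a further linear unknown.

### 5.3 The algorithm

**Algorithm 1 (EulerFit)** The data are an integer $k\in[0,N]$, positive integers $M$ and $M'$, a factor $\theta\in(0,1)$, a point $x$ and a scale $t>0$. Fix a finite $1/M$-net $\mathcal N$ of the unit sphere and a finite $1/M'$-net $\mathcal Z$ of $M'\mathbb B$.

*Step 1* **(Estimate $\mathcal V$)** For each $e\in\mathcal N$, call the black box at $x_e:=x+Mt^2e$ to obtain $g_e\in\partial F(x_e)$. Let $\hat\Pi$ be an orthogonal projector of rank $k$ minimizing $\sum_e|g_e-\hat\Pi g_e|^2$. Put $\hat S:=t^2\hat\Pi+t(I-\hat\Pi)$ and $\hat E:=\frac12(I+\hat\Pi)$.

*Step 2* **(Fit Euler's identity)** For each $z\in\mathcal Z$, call the black box at $x+\hat Sz$ to obtain a subgradient $g_z$ of $F$, and put $\gamma_z:=t^{-2}\hat Sg_z$. Find a least squares solution of the linear system
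$$t^{-2}F(x+\hat Sz)-\langle\gamma_z,\hat Ez\rangle=\kappa+\langle\gamma_z,Zz-d\rangle\qquad(z\in\mathcal Z) \tag{15}$$
in the unknowns $\kappa\in\mathbb R$, $d\in\mathbb R^N$ and a matrix $Z=\hat\Pi Z(I-\hat\Pi)$.

*Step 3* **(Update)** Replace $x$ by $x^+:=x+\hat S(\hat E+Z)^{-1}d$ and $t$ by $\theta t$, and return to Step 1.

The matrix $\hat E+Z$ is block triangular with invertible diagonal blocks, so Step 3 is always defined.

**Proposition 11** *Let the center be good and $k=\dim\mathcal V$. There are $M$ and $M'$ such that, as $t\downarrow0$ and uniformly over $x$ with $\pi(x-p)\le t$, one iteration gives a gap $O(t^2)$ and $\pi(x^+-p)=o(t)$.*

*Proof.* **[Part I: Step 1]** Let $C_0$ be a constant for the first estimate in (13), and let $C_1$ be a Lipschitz constant of $F$ near $p$. Fix $M\ge2(2c_0+C_0+C_1)/c_0$. Since $\pi(x_e-p)=O(t)$, (13) gives $|(g_e)_{\mathcal U}|=O(t)$.

Given a unit vector $a\in\mathcal V$, take $e\in\mathcal N$ with $|e-a|\le1/M$. Then $|(x_e-p)_{\mathcal V}|\ge(M-2)t^2$, so by (12),
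$$Mt^2\langle g_e,e\rangle\ge F(x_e)-F(x)\ge\big(c_0(M-2)-C_0\big)t^2 .$$
Hence $\langle g_e,a\rangle\ge c_0/2$. The convex hull of the vectors $(g_e)_{\mathcal V}$ therefore contains the ball of radius $c_0/2$ in $\mathcal V$. This has two consequences.

First, some convex combination of the $g_e$ is $O(t)$. The same combination of the quadratics in the definition of the gap has Hessian $\mu I$. At $x$ its gradient is $O(t)$ and its value is at least $F_*-O(t^2)$. So its minimum is at least $F_*-O(t^2)$, and the gap is $O(t^2)$.

Second, comparing $\hat\Pi$ with $\Pi$ in Step 1 shows that every $g_e$ is within $O(t)$ of the range of $\hat\Pi$. The same then holds for every unit vector of $\mathcal V$. The ranks are equal, so
$$\|\hat\Pi-\Pi\|=O(t). \tag{16}$$
It follows that $A:=S_t^{-1}\hat S$, its inverse, and $z^*:=\hat S^{-1}(p-x)$ are bounded, by constants independent of $M'$. Moreover, $\gamma_z\in\partial\Psi(z)$ for
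$$\Psi(z):=t^{-2}\big(F(x+\hat Sz)-F_*\big)=F_t\big(A(z-z^*)\big).$$

**[Part II: the system is uniformly injective]** We claim that there is an $M'$ such that, for all $t\le1/M'$, all admissible $x$, all answers of the black box and all $(\kappa,d,Z)$,
$$\max_{z\in\mathcal Z}|\kappa+\langle\gamma_z,Zz-d\rangle|\ \ge\ \big(|\kappa|+|d|+\|Z\|\big)/M' . \tag{17}$$
Otherwise, for each $M'$ take a counterexample with $|\kappa|+|d|+\|Z\|=1$. Along a subsequence, $A$, $z^*$ and $(\kappa,d,Z)$ converge, and we keep these names for the limits. Then $A$ is invertible and $Z^2=0$. The functions $\Psi$ converge to the coercive function $\Psi_\infty:=\Phi(A(\cdot-z^*))$.

By (C3), $\kappa+\langle\nabla\Psi_\infty(z),Zz-d\rangle=0$ at every point of differentiability. By (C4), the same equation holds for all points and all subgradients. The subgradient $0$ at $z^*$ gives $\kappa=0$. Consequently $\Psi_\infty$ is constant along every solution of $\dot z=Zz-d$.

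These solutions are polynomial in time because $Z^2=0$, and they are bounded because $\Psi_\infty$ is coercive. So they are constant, which forces $Z=0$ and $d=0$. This contradiction proves (17). Fix such an $M'$.

**[Part III: the system is nearly consistent]** By (16), all blocks of $\hat S^{-1}(\Pi-\hat\Pi)\hat S$ are $O(t)$, except the block from $\ker\hat\Pi$ to the range of $\hat\Pi$, which is $O(1)$. Thus
$$\hat S^{-1}E\hat S=\hat E+Z^*+O(t),\qquad Z^*=\hat\Pi Z^*(I-\hat\Pi)=O(1).$$
Apply (14) with $y=\hat S(z-z^*)$ for $z\in\mathcal Z$. Here $\pi(y)=O(t)$ and the $\gamma_z$ are bounded, so
$$\Psi(z)=\langle\gamma_z,(\hat E+Z^*)(z-z^*)\rangle+o(1).$$
Hence the triple $\big(t^{-2}F_*,\ (\hat E+Z^*)z^*,\ Z^*\big)$ satisfies (15) with residual $o(1)$. So does the least squares solution, and by (17) the two differ by $o(1)$. It follows that $z^+:=(\hat E+Z)^{-1}d=z^*+o(1)$, and
$$\pi(x^+-p)=t\,\pi\big(A(z^+-z^*)\big)=o(t). \qquad\square$$

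*Proof of Theorem 2.* By Lemmas 8 and 9, it suffices to find one method that converges superlinearly at every good center. Let $\mathcal A_1,\mathcal A_2,\dots$ enumerate the instances of Algorithm 1 with rational data.

At a good center take $k,M,M'$ from Proposition 11. The number $n_0$ of calls per iteration does not depend on $\theta$. Given a rational $\theta$, choose a small rational $t$ and a rational $x$ with $\pi(x-p)\le t$. By Proposition 11 this inequality persists along the iterations, and $\operatorname{gap}_n=O(\theta^{2n/n_0})$. So for each $j\ge1$, some $\mathcal A_i$ has $\operatorname{gap}_n=O(e^{-4^jn})$.

Let process $j$ go through the pairs $(i,C)$ of positive integers in a fixed order. For each pair it runs $\mathcal A_i$ from the start, and it moves to the next pair as soon as that run has $\operatorname{gap}_n>Ce^{-4^jn}$ for some $n\ge1$. Some pair never fails this test, so after finitely many calls the process stays with one pair forever.

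The method of the theorem gives to process $j$ the calls whose index is an odd multiple of $2^{j-1}$. These are a fraction $2^{-j}$ of all calls. Pooling the answers can only decrease the gap, so $\operatorname{gap}_n=O(e^{-2^jn})$ for every $j$. By (3), $|\hat x^n-p|^{1/n}\to0$. $\square$

**Remark 12** Both theorems are asymptotic, so they do not contradict the finite-accuracy observations of [10]. They show that $\dim\mathcal V$ does not determine the eventual cost per digit. That cost can be of order $N$ at most centers of a ball when $\dim\mathcal V=0$, and it tends to zero at almost every balanced center, whatever $\dim\mathcal V$ is. The method of Theorem 2 is not meant for practical use, since its nets and its start-up cost can be very large. We do not know the optimal dependence on $1-\alpha$ in (5).
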